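# A short proof of the finite sample error bounds for sparse M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short, self-contained proof of the theorem of Poignard and Fermanian on the $\ell_2$ and $\ell_1$ errors of stationary points of non-convex penalized criteria. The assumptions are unchanged. Once the slope of the penalty is bounded, both estimates follow from a single inequality, without a cone condition or a comparison of penalty values. The resulting $\ell_1$ bound is sharper and does not depend on the non-convexity of the penalty.

**Keywords** Non-convex regularizer · Pseudo-observations · Restricted strong convexity · Stationary points

## 1 Introduction

Sparse models are often fitted by minimizing a criterion that is not convex. The cause may be the loss, as for many copula likelihoods, or the penalty, as for the SCAD (Fan and Li 2001) and the MCP (Zhang 2010). An algorithm can then only be expected to return a stationary point, so error bounds are needed for all such points.

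Loh and Wainwright (2015) stated bounds of this kind under restricted strong convexity (Negahban et al. 2012), and Loh (2017) gave a local version. Poignard and Fermanian (2022) found a counterexample to Lemma 5 of the 2015 paper. Their Theorem 1 repairs the result, with a larger $\ell_1$ constant, and covers losses built from pseudo-observations. Their proof converts the first-order condition into an inequality between values of the penalty, bounds the $\ell_1$ norm of the error by its penalty, and converts back to norms. A second round of estimates then gives a cone inequality with a quadratic remainder, into which the $\ell_2$ bound is inserted.

The shortest related argument we know is the proof of Theorem 3 in Takbiri (2026). It also goes through penalty values and a cone condition, and it does not reach the full theorem. In the notation below, it assumes that the stationary point is already localized, it requires $\mu<\alpha_1$ instead of $3\mu<4\alpha_1$, and its $\ell_2$ bound has $4\alpha_1-4\mu$ in place of $4\alpha_1-3\mu$.

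In this paper, we prove the full theorem directly from the first-order condition. The slope of the penalty at $t>0$ is nonnegative and at least $\lambda-\mu t$, hence

$$4p'(t)\ \geqslant\ 3p'(t)\ \geqslant\ 3(\lambda-\mu t).$$

Applied outside the true support, this observation replaces all the conversions above. Each error bound then takes one line.

The other ingredients are known. The localization of the stationary point and the absorption of the tolerance term are due to Loh and Wainwright (2015), and we keep them in the form used by Poignard and Fermanian (2022). Concave penalties are analysed through their slope and maximal concavity in Zhang (2010), Wang et al. (2014) and Feng and Zhang (2019). Splitting the error along the support and completing a square are standard for the LASSO (Bickel et al. 2009). Our contribution is to use the damped slope inequality above to obtain the full result. No outside result is invoked in the proofs.

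Section 2 sets out the framework, states the results and discusses the argument. Section 3 evaluates the bound in a copula model. The proofs are in the Appendix.

## 2 Non-convex penalized criteria

### 2.1 The optimization program

Let $\mathbb{L}_n$ be a differentiable loss on $\mathbb{R}^d$. In Poignard and Fermanian (2022), $\mathbb{L}_n=\mathbb{G}_n(\cdot,\hat{\mathcal U})$ for a sample $\hat{\mathcal U}$ of pseudo-observations. The results are deterministic, so the origin of the loss plays no role. Fix $n$, write $\lambda=\lambda_n\geqslant 0$ for the regularization parameter and $p=p(\lambda_n,\cdot)$ for the univariate penalty, and consider

$$\min_{\theta\in\mathcal C}\Big\{\mathbb{L}_n(\theta)+\sum_{j=1}^d p(\theta_j)\Big\},\qquad \mathcal C:=\{\theta\in\Theta: g(\theta)\leqslant R\}. \tag{1}$$

Here $\Theta\subset\mathbb{R}^d$ is convex, $R>0$, and $g$ is a convex function with $g(\theta)\geqslant\|\theta\|_1$.

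As usual, $\hat\theta\in\mathcal C$ is a *stationary point* of (1) if

$$\langle\nabla\mathbb{L}_n(\hat\theta)+z,\ \theta-\hat\theta\rangle\geqslant0\quad\text{for every }\theta\in\mathcal C, \tag{2}$$

where $z$ is a subgradient of the penalty: $z_j=p'(\hat\theta_j)$ if $\hat\theta_j\neq0$, and $|z_j|\leqslant\lambda$ otherwise. We use (2) only at the true parameter, so $z$ may be allowed to depend on $\theta$.

### 2.2 Conditions on the loss and the regularizer

**Assumption 1** The true parameter $\theta_0$ belongs to $\mathcal C$. Its support $\mathcal A=\{j:\theta_{0,j}\neq0\}$ has $k_0$ elements.

**Assumption 2** The penalty is $\mu$-amenable for some $\mu\geqslant0$, that is:

- (i) $p$ is even and $p(0)=0$;
- (ii) $p$ is non-decreasing on $[0,\infty)$;
- (iii) $t\mapsto p(t)/t$ is non-increasing on $(0,\infty)$;
- (iv) $p$ is differentiable away from zero;
- (v) $p'(t)\to\lambda$ as $t\to0^+$;
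- (vi) $t\mapsto p(t)+\mu t^2/2$ is convex on $\mathbb{R}$.

The loss satisfies the restricted strong convexity condition (RSC) at $\theta_0$ if there are $\alpha_1,\alpha_2>0$ and $\nu_1,\nu_2\geqslant0$, possibly depending on $(\theta_0,n,d)$, such that $D(\Delta):=\langle\nabla\mathbb{L}_n(\theta_0+\Delta)-\nabla\mathbb{L}_n(\theta_0),\Delta\rangle$ obeys

$$D(\Delta)\geqslant\alpha_1\|\Delta\|_2^2-\nu_1\|\Delta\|_1^2\quad\text{when }\|\Delta\|_2\leqslant1, \tag{3}$$

$$D(\Delta)\geqslant\alpha_2\|\Delta\|_2-\nu_2\|\Delta\|_1\quad\text{when }\|\Delta\|_2>1. \tag{4}$$

### 2.3 Finite sample error bounds

**Theorem 1** *Let Assumptions 1–2 and (RSC) hold, with $3\mu<4\alpha_1$, $4R\nu_2\leqslant\alpha_2$ and*

$$4\max\big\{\|\nabla\mathbb{L}_n(\theta_0)\|_\infty,\ 2R\nu_1\big\}\leqslant\lambda\leqslant\frac{\alpha_2}{6R}. \tag{5}$$

*Then every stationary point $\hat\theta$ of (1) satisfies*

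$$\|\hat\theta-\theta_0\|_2\leqslant\frac{6\lambda\sqrt{k_0}}{4\alpha_1-3\mu},\qquad \|\hat\theta-\theta_0\|_1\leqslant\frac{49\,\lambda k_0}{16\,\alpha_1}.$$

See Appendix A.1 for the proof. The hypotheses and the $\ell_2$ bound are those of Theorem 1 in Poignard and Fermanian (2022). Their $\ell_1$ bound is $\lambda k_0$ times the last term of

$$\frac{49}{16\alpha_1}<\frac{6}{\alpha_1}\leqslant\frac{24}{4\alpha_1-3\mu}=\frac{6(16\alpha_1-12\mu)}{(4\alpha_1-3\mu)^2}\leqslant\frac{6(16\alpha_1-9\mu)}{(4\alpha_1-3\mu)^2}, \tag{6}$$

so their theorem follows in full. The same holds for their Corollary 1.

**Corollary 1** *Let Assumptions 1–2 and (RSC) hold, with $3\mu<4\alpha_1$, $\nu_1=\tau_1\epsilon^2$ and $\nu_2=\tau_2\epsilon$, where $\epsilon=(\ln d/n)^{1/2}$. If $n\geqslant16R^2\max\{\tau_1^2,\tau_2^2\}\ln d/\alpha_2^2$ and*

$$\max\big\{4\|\nabla\mathbb{L}_n(\theta_0)\|_\infty,\ 2\alpha_2\epsilon\big\}\leqslant\lambda\leqslant\frac{\alpha_2}{6R},$$

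*then the bounds of Theorem 1 hold.*

**Proof** The condition on $n$ reads $4R\tau_i\epsilon\leqslant\alpha_2$ for $i=1,2$. Hence $4R\nu_2\leqslant\alpha_2$ and $8R\nu_1\leqslant2\alpha_2\epsilon\leqslant\lambda$. □

**Remark 1** Theorem 1 of Loh and Wainwright (2015) asserts the $\ell_1$ constant $24/(4\alpha_1-3\mu)$. Its hypotheses imply those of Corollary 1, our $\lambda$ being their $\lambda L$. By (6), that theorem is true as originally stated, despite the counterexample to its supporting lemma.

### 2.4 Discussion

The factor $3/4$ has a simple explanation. Outside the support, the gradient at $\theta_0$ and the tolerance in (3) together cost at most $\lambda/2$ per unit of $\ell_1$ error. The inequality $p'(t)\geqslant c(\lambda-\mu t)$, valid for every $c\in[0,1]$, supplies $c\lambda$ per unit and uses up $c\mu$ of the curvature $\alpha_1$. The choice $c=1$ leads to the restriction $\mu<\alpha_1$. The choice $c=3/4$ leaves the curvature $\alpha_1-3\mu/4$, together with a surplus $\lambda/4$ that controls the $\ell_1$ error.

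Loh and Wainwright (2015, Sect. 3.1) remarked that $3/4$ could be replaced in their curvature condition by any constant above $1/2$. Varying $c$ makes this explicit, with no change to (5). The next result, proved in Appendix A.2, is not needed for Theorem 1.

**Proposition 1** *In Theorem 1, replace $3\mu<4\alpha_1$ by $\mu<2\alpha_1$, and set $m=\max\{\mu,\alpha_1\}$. Then every stationary point satisfies*

$$\|\hat\theta-\theta_0\|_2\leqslant\frac{3\lambda\sqrt{k_0}}{2\sqrt{m(2\alpha_1-m)}},\qquad \|\hat\theta-\theta_0\|_1\leqslant\frac{(\alpha_1+m)^2\lambda k_0}{2\alpha_1m(2\alpha_1-m)}.$$

When $3\mu\leqslant4\alpha_1$, we have $m(2\alpha_1-m)\geqslant8\alpha_1^2/9$, so the $\ell_2$ error is at most $1.6\,\lambda\sqrt{k_0}/\alpha_1$. Thus neither error can blow up as $3\mu$ approaches $4\alpha_1$.

## 3 Application to a mixture of copulas

Since no hypothesis has been added, the new $\ell_1$ bound is available wherever the earlier theorem applies. The mixture simulated in Sect. 4 of Poignard and Fermanian (2022) shows the size of the gain. There, $k_0=2$, $\alpha_1=0.0815$ and $\lambda=4\alpha_1(\ln5/n)^{1/2}$. For $n=10{,}000$, the reported $\ell_1$ bounds are about $1.29$ for the SCAD and $1.57$ for the MCP, both above $\|\theta_0\|_1=1$. With the same inputs, the bound of Theorem 1 is about $0.31$ for either penalty.

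## Appendix: Proofs

### A.1 Proof of Theorem 1

Set $\Delta=\hat\theta-\theta_0$. Both points are feasible, so $\|\Delta\|_1\leqslant2R$.

*The penalty.* For every $t>0$,

$$\max\{0,\lambda-\mu t\}\leqslant p'(t)\leqslant\lambda. \tag{7}$$

Indeed, $p'(t)\geqslant0$ by (ii), and $p'(t)+\mu t$ is non-decreasing by (vi), with limit $\lambda$ at $0^+$ by (v). Moreover, (iii) gives $p'(t)\leqslant p(t)/t\leqslant\lim_{s\to0^+}p(s)/s=\lambda$. The last equality is l'Hôpital's rule, $p$ being continuous by (vi).

In particular, $4p'(t)\geqslant3(\lambda-\mu t)$. Since $p$ is even and $\Delta_j=\hat\theta_j$ outside $\mathcal A$, we obtain

$$|z_j|\leqslant\lambda\ \text{ for all } j,\qquad 4z_j\Delta_j\geqslant3\lambda|\Delta_j|-3\mu\Delta_j^2\ \text{ for } j\notin\mathcal A. \tag{8}$$

*The loss.* By (2) at $\theta=\theta_0$ and by (5),

$$D(\Delta)\leqslant\tfrac{\lambda}{4}\|\Delta\|_1-\langle z,\Delta\rangle.$$

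If $\|\Delta\|_2>1$, then (4) gives $\alpha_2<2R(\nu_2+5\lambda/4)\leqslant\alpha_2/2+5\alpha_2/12$, which is impossible. So (3) applies. As $\nu_1\|\Delta\|_1\leqslant2R\nu_1\leqslant\lambda/4$, it yields

$$4\alpha_1\|\Delta\|_2^2\leqslant2\lambda\|\Delta\|_1-4\langle z,\Delta\rangle. \tag{9}$$

*The two bounds.* Inserting (8) into (9), we get

$$4\alpha_1\|\Delta\|_2^2+\lambda\|\Delta_{\mathcal A^c}\|_1\leqslant6\lambda\|\Delta_{\mathcal A}\|_1+3\mu\|\Delta_{\mathcal A^c}\|_2^2. \tag{10}$$

By the Cauchy–Schwarz inequality, (10) implies $(4\alpha_1-3\mu)\|\Delta\|_2^2\leqslant6\lambda\sqrt{k_0}\,\|\Delta\|_2$. This is the $\ell_2$ bound, and it shows that $\Delta=0$ if $\lambda=0$. Since $3\mu<4\alpha_1$, (10) also implies

$$\lambda\|\Delta\|_1\leqslant\sum_{j\in\mathcal A}\big(7\lambda|\Delta_j|-4\alpha_1\Delta_j^2\big)\leqslant\frac{49\lambda^2k_0}{16\alpha_1},$$

because $bx-ax^2\leqslant b^2/(4a)$ for $a>0$. This is the $\ell_1$ bound. □

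### A.2 Proof of Proposition 1

No relation between $\mu$ and $\alpha_1$ was used to derive (7) and (9). By (7), $p'(t)\geqslant c(\lambda-mt)$ for all $t>0$ and $c\in[0,1]$. Hence (9) gives

$$\alpha_1\|\Delta\|_2^2+\big(c-\tfrac12\big)\lambda\|\Delta_{\mathcal A^c}\|_1\leqslant\tfrac32\lambda\|\Delta_{\mathcal A}\|_1+cm\|\Delta_{\mathcal A^c}\|_2^2.$$

With $c=1/2$, we obtain

$$(2\alpha_1-m)\|\Delta\|_2^2\leqslant\sum_{j\in\mathcal A}\big(3\lambda|\Delta_j|-m\Delta_j^2\big)\leqslant\frac{9\lambda^2k_0}{4m}.$$

This proves the first bound and settles the case $\lambda=0$. With $c=\alpha_1/m\in(1/2,1]$, we obtain

$$\big(c-\tfrac12\big)\lambda\|\Delta\|_1\leqslant\sum_{j\in\mathcal A}\big((1+c)\lambda|\Delta_j|-\alpha_1\Delta_j^2\big)\leqslant\frac{(1+c)^2\lambda^2k_0}{4\alpha_1},$$

which is the second bound. □

## References

Bickel, P. J., Ritov, Y., Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, *37*, 1705–1732.

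Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Feng, L., Zhang, C.-H. (2019). Sorted concave penalized regression. *The Annals of Statistics*, *47*, 3069–3098.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *The Annals of Statistics*, *45*, 866–896.

Loh, P.-L., Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, *16*, 559–616.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, *27*, 538–557.

Poignard, B., Fermanian, J.-D. (2022). The finite sample properties of sparse M-estimators with pseudo-observations. *Annals of the Institute of Statistical Mathematics*, *74*, 1–31.

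Takbiri, R. (2026). Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618.

Wang, Z., Liu, H., Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *The Annals of Statistics*, *42*, 2164–2201.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, *38*, 894–942.
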